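\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newenvironment{proof}{\par\noindent\textbf{Proof}\newline}{\ $\Box$\par\medskip}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{\mathbf{E}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\qv}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{\bf One equilibrium configuration reveals its ancestors in the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

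{\small
\noindent{\bf Abstract.} We study the Sherrington-Kirkpatrick model, the infinite load limit of the analogical Hopfield network, with Gaussian couplings, no external field and any fixed inverse temperature $\beta>1$.
\newline
An equilibrium configuration lies at the end of a continuous line of ancestor states, which are defined as barycenters of many replicas. We prove that the whole line can be computed from the couplings and that one configuration. An explicit deterministic iteration, built on the solution of the Parisi equation, finds all the ancestors with mean square error $\eps$, with probability tending to one in the thermodynamic limit. It uses a number of matrix-vector products that is polynomial in $1/\eps$ and independent of the size of the system.
\newline
We also show that the barycenter of any local observable, at any level of the tree, is approximated by a local observable of one configuration. The proofs combine recent theorems on the Parisi measure and the overlap array with a hierarchy of identities in which the noise level appears explicitly.
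}

\section{Introduction}

Although much of the Parisi picture of the Sherrington-Kirkpatrick (SK) model is now proved \cite{panbook}\cite{lopatto}\cite{AL}, the ultrametric tree at its center is still reached only through replicas. The inner points of the tree are the ancestor states of M\'ezard and Virasoro \cite{MV}. The ancestor of a configuration $\sigma$ at level $q$ is the barycenter of many equilibrium configurations that have overlap $q$ with $\sigma$ and with each other \cite{subag}\cite{CPS}. To use this definition one has to find those configurations, and no polynomial time method for doing so is known.

Our starting point is an identity found by Barra and Guerra for the analogical Hopfield network \cite{BG},
$$1=(1-\beta)\bar p+\beta\langle q_{12}p_{12}\rangle .$$
Here $p_{ab}$ is the overlap of the Gaussian hidden spins and $\bar p$ is the value of the self-averaging self-overlap $p_{11}$. An average over two replicas can therefore be read from one. We ask how far this goes: does one configuration give access to the ancestor states themselves, site by site?

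We show that it does. We work in the SK model, which is the limit of that network as the number of patterns diverges, with Gaussian couplings, zero field and any fixed $\beta>1$. The Hamiltonian is not perturbed. Start from an equilibrium configuration, iterate the TAP equations, and then run gradient ascent on a generalized TAP functional with a weak pull towards the origin. Stopped when its squared norm first drops to about $q$, this iteration returns the ancestor at level $q$, simultaneously for all $q$ (Theorem \ref{main}). Accuracy $\eps$ costs a number of matrix-vector products polynomial in $1/\eps$, and the probability of success tends to one as $N\to\infty$ at fixed $\eps$. The barycenter of every other local observable can also be computed from one configuration (Theorem \ref{all}), although for this we give no polynomial bound.

Earlier rigorous work establishes the existence of ancestor states, their TAP equations and their laws \cite{subag}\cite{CPS}\cite{AJ}\cite{AL}, but gives no efficient way to find those of a given configuration. The algorithms of \cite{subag2}\cite{montanari}\cite{EMS}\cite{JSS} move in the opposite direction, from the origin along a branch chosen by their own randomness. Dynamics with a disorder dependent start has been solved for spherical models \cite{DS}. In the SK model, Glauber dynamics from an equilibrium start is known to produce a new replica in time $\exp(N^{1-c})$ \cite{openai}.

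The mechanism is the following. The functional is flat along the tree, so a weak pull can be followed at almost no cost. Points of almost no cost are ultrametric, so the only route to the origin passes through the ancestors. Finally, the pull would make any trap an isolated stable point. Such a point is incompatible with a continuous overlap distribution, which lets us deform every iterate by an arbitrarily small amount.

Several tools are borrowed. The first iteration is Bolthausen's \cite{bolt}, and Section 3 is a state evolution result in the spirit of \cite{bolt}\cite{BLM}. The functional is that of \cite{JSS}, after \cite{CPS}, and its sum rule adapts the verification argument of \cite{EMS}. The idea that stable algorithms cannot end in stable wells is due to Huang and Sellke \cite{HS}.

The plan is as follows. Section 2 defines the model and the iteration. Section 3 derives and solves the identities involving the noise. Section 4 writes the internal energy as a martingale covariance, and Section 5 deduces constraints on the near maximizers of the functional. Section 6 proves the reconstruction theorems, and Section 7 gives a summary.

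\section{Definition of the model and of the iteration}

Let $J$ be a symmetric $N\times N$ centered Gaussian matrix with $\mathbb{E}J_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$. The Boltzmann state gives $\sigma\in\{-1,1\}^N$ a weight proportional to
$$\exp\Big(\frac\beta2\sum_{i,j}J_{ij}\sigma_i\sigma_j\Big).$$
Replicas $\sigma^1,\sigma^2,\dots$ are independent samples with the same $J$. The average $\langle\cdot\rangle$, and all probabilities at finite $N$, are over both $J$ and the replicas. Products and functions of vectors are taken site by site, and
$$[v]=\frac1N\sum_iv_i,\qquad q_{ab}=[\sigma^a\sigma^b].$$
For a vector $v=v(J,\sigma)$ we write $v^a=v(J,\sigma^a)$. A \emph{local observable} is a vector obtained from $\sigma$ in a fixed number of steps, each of which is a multiplication by $J$ or an odd Lipschitz function of earlier vectors.

We fix $\beta>1$. Positive constants $c,C$ depend only on $\beta$ and may change from line to line. Let $\zeta$ be the Parisi measure and $x(t)=\zeta([0,t])$. The Parisi equation and its diffusion are
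\begin{gather}
\Phi_t+\frac{\beta^2}2\big(\Phi_{yy}+x(t)\Phi_y^2\big)=0,\qquad \Phi(1,y)=\ln\cosh y,\\
dX_t=\beta\,dW_t+\beta^2x(t)\Phi_y(t,X_t)\,dt,\qquad X_0=0. \label{diff}
\end{gather}
We set $M_t=\Phi_y(t,X_t)$ and $\Gamma(t)=\E M_t^2$. We use three known results.

\medskip\noindent
(K1) \cite[Theorem 1.1]{lopatto}. The support of $\zeta$ is an interval $[0,q_*]$ with $0<q_*<1$, and its only atom is at $q_*$.

\medskip\noindent
(K2) \cite[Theorems 1.1 and 1.2]{AL}. The array $(q_{ab})_{a<b}$ converges in law to $(\epsilon_a\epsilon_b\mathcal U_{ab})$, where the $\epsilon_a$ are independent fair signs and $\mathcal U$ is the overlap array of the Ruelle cascade of $\zeta$. This array is ultrametric and satisfies the Ghirlanda-Guerra identities \cite{GG}: given the overlaps of the first $n$ replicas, $\mathcal U_{1,n+1}$ has law $\frac1n(\zeta+\sum_{b=2}^n\delta_{\mathcal U_{1b}})$.

\medskip\noindent
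(K3) \cite{AC1}\cite{AC2}, see also \cite[Section 2]{lopatto}. The function $\Phi$ is even in $y$, its $y$-derivatives of positive order are bounded and continuous, $0\le\Phi-\ln\cosh y\le\beta^2$, and $c\sech^2y\le\Phi_{yy}\le1$. Along (\ref{diff}),
\be\label{ito}
\begin{gathered}
d\Phi_y=\beta\Phi_{yy}dW,\qquad d\Phi_{yy}=-\beta^2x\Phi_{yy}^2dt+\beta\Phi_{yyy}dW,\\
d\Phi_{yyy}=-3\beta^2x\Phi_{yy}\Phi_{yyy}dt+\beta\Phi_{yyyy}dW .
\end{gathered}
\ee
Moreover $\Gamma(t)=t$ on the support of $\zeta$.

\medskip
In particular $\Gamma'(t)=\beta^2\E\Phi_{yy}(t,X_t)^2$ equals $1$ on $[0,q_*]$. For $t\ge q_*$ we have $\Phi=\ln\cosh y+\beta^2(1-t)/2$. For $|m|<1$ define
$$\Lambda(t,m)=\sup_y\big(my-\Phi(t,y)\big),\qquad \varphi(t,m)=1/\Lambda_{mm}(t,m).$$
Then $\Lambda$ is bounded, $\Lambda_m(t,\cdot)$ is the inverse of $\Phi_y(t,\cdot)$, and
\be\label{Lt}
\varphi(t,\Phi_y(t,y))=\Phi_{yy}(t,y),\qquad \Lambda_t=\frac{\beta^2}2\big(\varphi+x(t)m^2\big).
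\ee

\begin{lemma}\label{scalar}
For $y\ge0$ we have $c\,\Phi_y\Phi_{yy}\le-\Phi_{yyy}\le C\Phi_{yy}$. The function $\varphi$ is Lipschitz in $(t,m)$. For $t,t'\in[0,1]$,
\be\label{clock}
|\E\Phi_{yy}(t,X_t)-\E\Phi_{yy}(t',X_{t'})|\ge c(t-t')^2 .
\ee
\end{lemma}
\begin{proof}
Start (\ref{diff}) from $(t,y)$ and put $\mathcal E_s=\exp(\beta^2\int_t^sx\Phi_{yy})\in[1,e^{\beta^2}]$. By (\ref{ito}), $\mathcal E\Phi_{yy}$ and $\mathcal E^3\Phi_{yyy}$ are martingales. At time $1$ we have $|\Phi_{yyy}|\le2\Phi_{yy}$, which gives the upper bound.

Let $T$ be the minimum of $1$ and the hitting time of $0$. At time $T$ we have $-\Phi_{yyy}=2\Phi_y\Phi_{yy}\ge0$, so $\Phi_{yyy}\le0$ for $y\ge0$. The product rule for $\Phi_y\cdot\mathcal E\Phi_{yy}$ and the martingale property of $\mathcal E^3\Phi_{yyy}$ give
$$\Phi_y\Phi_{yy}(t,y)=\frac12\E\big(\mathcal E|\Phi_{yyy}|\big)_T+\beta^2\E\int_t^T\mathcal E\Phi_{yy}|\Phi_{yyy}|\,ds\le\Big(\frac12+\beta^2\Big)|\Phi_{yyy}(t,y)| .$$

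Next, $\varphi_m=\Phi_{yyy}/\Phi_{yy}$ is bounded. By the Parisi equation $\Phi_y$ and $\Phi_{yy}$ are Lipschitz in $t$, so by (\ref{Lt}) the same holds for $\varphi$.

Differentiating $\Gamma'=1$ gives $\E\Phi_{yyy}^2=2x\,\E\Phi_{yy}^3$ on $[0,q_*)$, so there $x(t)\ge c\,\E(M_t^2\Phi_{yy}^2)$. Also $\E(M_t^2\Phi_{yy}^{-2})\le C\E(X_t^2\cosh^4X_t)\le Ct$. Since $\E M_t^2=t$, the Cauchy-Schwarz inequality yields $x(t)\ge ct$, which is trivial for $t\ge q_*$. Hence $\frac d{dt}\E\Phi_{yy}=-x\Gamma'\le-ct$, and (\ref{clock}) follows.
\end{proof}

Continue $X$ to all $t\ge q_*$ with drift $\beta^2\tanh X$, and put $\Gamma(t)=\E\tanh^2X_t$. Let $\theta=\beta^2(t-q_*)$ and let $\gamma_\theta$ be the centered Gaussian density of variance $\theta$. The transition density from $y_0$ at time $q_*$ is $e^{-\theta/2}\gamma_\theta(y-y_0)\cosh y/\cosh y_0$. Equivalently,
\be\label{channel}
X_t\overset{d}{=}X_{q_*}+\theta\sigma+\sqrt\theta\,g,
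\ee
where $\sigma=\pm1$ has conditional mean $\tanh X_{q_*}$ and $g$ is an independent standard Gaussian.

\begin{lemma}\label{top}
For $t\ge q_*$ we have $0<\Gamma'(t)\le e^{-\beta^2(t-q_*)/2}$.
\end{lemma}
\begin{proof}
By Girsanov's theorem, the law of $(X_s)_{s\le q_*}$ has density $\exp(\Phi(q_*,X_{q_*})-\int\Phi(s,X_s)\zeta(ds))$ with respect to that of $\beta W$. Since $\Phi$ is even and convex, Pr\'ekopa's theorem shows that $X_{q_*}$ has density $\varrho(y)\cosh y$ with $\varrho$ even and log-concave (compare \cite[Proposition 4.1]{lopatto}). Therefore
$$\Gamma'(t)=\beta^2\E\sech^4X_t=\beta^2e^{-\theta/2}\int\gamma_\theta(y)\,(\varrho*\sech^3)(y)\,dy .$$
The convolution is even and log-concave, so it is largest at $0$. There it equals $\Gamma'(q_*)/\beta^2=1/\beta^2$.
\end{proof}

We now define the iteration. Its input is $(J,\sigma)$, and the function $\Phi$, which does not depend on $N$, is regarded as known. The parameters are a step $\eta>0$ and a pull $\lambda>0$, and we put $K=\lceil\lambda^{-4}\rceil$. First, from $u^{-1}=0$ and $u^0=\sigma$, make $K$ steps of
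\be\label{it1}
u^{k+1}=\tanh\Big(\beta Ju^k-\beta^2\big(1-[(u^k)^2]\big)u^{k-1}\Big).
\ee
Then, from $v^0=u^K$, make $K$ steps of
\be\label{it2}
\begin{gathered}
v^{k+1}+\eta\Lambda_m(r_k,v^{k+1})=v^k+\eta\big(\beta Jv^k-\mu_kv^k\big),\\
r_k=[(v^k)^2],\qquad\mu_k=\lambda+\beta^2[\varphi(r_k,v^k)] .
\end{gathered}
\ee
Here the superscript counts steps. At each site (\ref{it2}) is a monotone scalar equation. Its solution lies in $(-1,1)$, is odd and Lipschitz in the right hand side, and is Lipschitz in $r_k$.

For $q\in[0,q_*]$, the output $\hat m_q(J,\sigma)$ is the first $v^k$ with $r_k\le q+2\lambda$, or $0$ if there is none. One run, with $2K$ multiplications by $J$, gives all the outputs.

\section{Identities involving the noise}

In this section we find the joint law of local observables in several replicas.

Write $Q=(q_{ab})_{a,b\le n}$, $s_1=0$ and $s_a=\max_{b<a}|q_{ab}|$. We say that a further replica $c$ is \emph{attached at} $(a,s)$ if, up to its own sign, $q_{cb}=\sgn(q_{ab})\min(s,|q_{ab}|)$ for all $b\le n$. In the limit, given $Q$, a new replica is attached at $(a,s\vee s_a)$, with $a$ uniform and $s$ drawn from $\zeta$. Indeed, ultrametricity forces it to be attached somewhere. For $t<q_*$, both this rule and (K2) give the event $|q_{ac}|>t$ the probability $(j-x(t))/n$, where $j$ counts the $b\le n$ with $|q_{ab}|>t$, and these probabilities determine the law of the attachment point. By (K1) and induction, the support of the limit law of $Q$ therefore contains every ultrametric matrix with off-diagonal entries in $[0,q_*]$.

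Let $\phi_c$ be a quantity that depends on the replicas $1,\dots,n$ and $c$, is even in $\sigma^c$, and is a continuous function of their overlaps, the same function for all $c>n$. Write $\phi(a,s)$ for its value when a new replica $c$ is attached at $(a,s)$. Then
\be\label{S}
\mathsf S\phi=\sum_{a\le n}\Big(\phi_a-\int\phi(a,s\vee s_a)\,\zeta(ds)\Big)
\ee
is a continuous function of $Q$. For every continuous function $f$ of the overlaps of $n'\ge n$ replicas,
\be\label{repsum}
\Big\langle f\Big(\sum_{c\le n'}\phi_c-n'\phi_{n'+1}\Big)\Big\rangle-\langle f\,\mathsf S\phi\rangle\to0 .
\ee
To see this, apply the attachment rule with $n'$ replicas. The terms with $a>n$ vanish, because for them $\phi(a,s\vee s_a)=\phi_a$.

We write $Y\simeq Y'$ if $\langle|Y-Y'|^p\rangle\to0$ for every $p\ge1$. Since a replica can be flipped without changing the law, we state explicit formulas only for $Q$ with nonnegative entries.

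\begin{lemma}\label{spins}
For $I\subset\{1,\dots,n\}$ we have $[\prod_{a\in I}\sigma^a]\simeq\E\prod_{a\in I}\tanh X^a_{q_*}$, a continuous function of $Q$. Here the $X^a$ solve (\ref{diff}), with Brownian motions that agree up to time $q_{ab}$ and are independent afterwards.
\end{lemma}
\begin{proof}
This is the cavity computation of \cite{AJ}, with (K2) in place of genericity. Remove two spins. The others form an SK system at inverse temperature $\beta\sqrt{1-2/N}$. Its Boltzmann weights differ from those at $\beta$ by the exponential of a bounded multiple of the energy per spin. That energy concentrates \cite{pan10}, so (K2) holds for the smaller system too.

Up to a vanishing error, restoring the two spins reweights the state by $\cosh y_1\cosh y_2$, where $y_1,y_2$ are independent Gaussian fields with covariance $\beta^2q_{ab}$. The joint moments of $Q$ and the restored spins are continuous functionals of the law of the overlap array \cite[Chapter 1]{panbook}, so their limits can be computed on the cascade. There the reweighting preserves the law of $Q$ and, given $Q$, turns $y_1,y_2$ into independent copies of $(X^a_{q_*})_a$ \cite{BS}\cite{AJ}. By symmetry between sites, this identifies the first two moments of the site average given $Q$, and its conditional variance vanishes.

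Continuity holds because $X$ is a continuous function of its Brownian path. Signs cause no ambiguity, since groups of replicas with zero overlap have independent and symmetric diffusions.
\end{proof}

Let $G$ be a connected graph, with loops and multiple edges allowed, in which each vertex $p$ carries a set $I(p)$ of replicas. Summing over a site $i_p$ for each vertex, define
$$[G]=\frac1N\sum_{(i_p)}\ \prod_{\text{edges }pp'}J_{i_pi_{p'}}\prod_p\prod_{a\in I(p)}\sigma^a_{i_p}.$$

\begin{proposition}\label{graphs}
There is a continuous function $\tau_G$ with $[G]\simeq\tau_G(Q)$. For every edge $e$ of $G$,
\be\label{hier}
\tau_G=\sum\tau_{G_1}\tau_{G_2}+\beta\,\mathsf S\big(\tau_{G_1^c}\tau_{G_2^c}\big).
\ee
The first sum is over the ways to delete $e$ and another edge and glue their ends in pairs, such that two components $G_1,G_2$ remain. The last term is present only if $e$ is a bridge. In it, $G^c_1,G^c_2$ are the two sides of $e$, with a factor $\sigma^c$ inserted at each end of $e$.
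\end{proposition}
\begin{proof}
Consider $\langle[G]\Psi f\rangle$, where $\Psi$ is a product of graph averages and $f$ is a bounded function of the overlaps, with $n'$ replicas in all. Integrate by parts the Gaussian factor $J_{ij}$ of $e$. Three kinds of terms arise.

A contraction with another edge of $G$ gives a factor $1/N$, deletes both edges and glues their ends. Every remaining component contains a glued vertex, so there are $j\le2$ components, and the term is $N^{j-2}$ times the product of their averages. A contraction with an edge of $\Psi$ gives in the same way $N^{j-3}$ times a product of $j\le2$ averages. The derivative of the Boltzmann weights replaces $J_{ij}$ by
$$\frac\beta N\Big(\sum_{c\le n'}\sigma_i^c\sigma_j^c-n'\sigma_i^{n'+1}\sigma_j^{n'+1}\Big),$$
and again gives a factor $N^{-1}$ if one component remains and $1$ if two remain.

Each term has fewer edges. By induction, all moments of all graph averages are bounded. Hence only the terms listed in (\ref{hier}) survive as $N\to\infty$.

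Now argue by induction on the number of edges of $G$, starting from Lemma \ref{spins}, and define $\tau_G$ by (\ref{hier}). Taking $\Psi=1$ and using (\ref{repsum}), we get $\langle([G]-\tau_G)f\rangle\to0$ for every continuous $f$ of any number of replicas. Taking $\Psi=[G]$, we get $\langle[G]^2\rangle-\langle[G]f'\rangle\to0$, where $f'$ is the continuous function of $n+1$ replicas formed by the surviving terms. By the previous step and (\ref{repsum}), the limit of $\langle[G]f'\rangle$ is that of $\langle\tau_Gf'\rangle$, hence that of $\langle\tau_G^2\rangle$. Thus $\langle([G]-\tau_G)^2\rangle\to0$, and the moment bounds give every $p$. The argument applies to any edge $e$.
\end{proof}

The identities (\ref{hier}) extend the noise dependent relations of \cite{BG} to a closed hierarchy, which we now solve.

A \emph{monomial} is a product of an odd number of factors, each equal to $\sigma$ or to $Jw$ with $w$ a monomial. Its degree is the number of occurrences of $J$. Let $\cP$ be the formal linear span of the monomials. Each occurrence $e$ of $J$ in a monomial $v$ gives a factorization
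$$v=\Pi_eJv_e,\qquad \Pi_e=D_0JD_1\cdots JD_j,$$
where $v_e$ is a monomial and the diagonal matrices $D_i$ hold the remaining factors. The normalized trace of such a word is a graph average, and we write $\tr$ for its limit. Define, and extend linearly,
$$\dv v=\sum_e\tr(\Pi_e)\,v_e,\qquad h(v)=Jv-\dv v .$$
By induction on the degree, every $v\in\cP$ is an odd polynomial in $\sigma$ and in fields $h(w)$ with $w$ of lower degree.

\begin{proposition}
Let $\Theta$ be a polynomial in the spins $\sigma^a$ and in finitely many fields $h(w_l)^a$, and let $\partial_{l,a}$ denote the derivative in $h(w_l)^a$. For $v\in\cP$,
\be\label{rec}
[\Theta\,h(v)^b]\simeq\sum_{l,a}[v^bw_l^a]\,[\partial_{l,a}\Theta]+\beta\,\mathsf S\big([\Theta\sigma^c]\,[v^b\sigma^c]\big),
\ee
where $\mathsf S$ acts on the limits given by Proposition \ref{graphs}.
\end{proposition}
\begin{proof}
Define $\dv\Theta$ by the same rule, the traces now being functions of $Q$. Apply (\ref{hier}) to the displayed $J$ in $[\Theta\,Jv^b]$. Contractions inside $v$ give $[\Theta\dv v^b]$ and contractions inside $\Theta$ give $[v^b\dv\Theta]$. So it remains to prove the chain rule
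\be\label{chain}
\dv\Theta=\sum_{l,a}\tr(\partial_{l,a}\Theta)\,w_l^a ,
\ee
in which vectors are identified with diagonal matrices.

In the trace of $DJ\Pi$, with $D$ diagonal, the displayed edge lies on the only cycle. It is not a bridge, and only a contraction with another edge of the cycle can leave two components. So (\ref{hier}) gives
$$\tr(DJ\Pi)=\sum_{\Pi=\Pi'J\Pi''}\tr(\Pi')\tr(D\Pi'').$$
Put $\dv_Dw=\sum_e\tr(D\Pi_e)w_e$. Then
$$\dv_D(Jw)=\tr(D)\,w+\sum_e\tr(DJ\Pi_e)w_e=\tr(D)\,w+\sum_{e'}\tr(\Pi_{e'})\dv_Dw_{e'} ,$$
that is, $\dv_Dh(w)=\tr(D)\,w$. The Leibniz rule, with $D=\partial_{l,a}\Theta$, gives (\ref{chain}).
\end{proof}

For $v,w\in\cP$ define the symmetric bilinear forms $C_{vw}(s)$, $s\in[0,q_*]\cup\{1\}$, by
\be\label{C}
[v^aw^b]\simeq\sgn(q_{ab})\,C_{vw}(|q_{ab}|),
\ee
and put $A_v=C_{v\sigma}$. They are continuous in $s$, and vanish at $s=0$ by oddness. Also $C_{vv}$ is nondecreasing. To see this, take two groups of $L$ replicas, with overlap $t$ inside each group and $s<t$ across. The squared distance between the two averages of $v$ tends to $2(C_{vv}(t)-C_{vv}(s))+\frac2L(C_{vv}(1)-C_{vv}(t))$, which is thus nonnegative for every $L\ge1$.

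Hence there is a centered Gaussian field $z_v(a,s)$, linear in $v$ and continuous in $s$, in which $z_v(a,s)$ and $z_w(b,t)$ have covariance $C_{vw}(s\wedge t\wedge q_{ab})$. Add independent fair signs $\sigma^a$. Let $\mathbf P_Q$ be the resulting law multiplied by
\be\label{weight}
\exp\sum_{a\le n}\Big(\beta\sigma^az_\sigma(a,1)-\int\Phi\big(s\vee s_a,\beta z_\sigma(a,s\vee s_a)\big)\zeta(ds)\Big).
\ee
Averaging over the signs and over the increments from $q_*$ to $1$ turns (\ref{weight}) into $\exp\sum_a\int_{s_a}^{q_*}x\,d\Phi$. By the Parisi equation this is a Girsanov density. So $\mathbf P_Q$ is a probability law, under which branches evolve independently once they have separated. Along each branch, for $s\le q_*$, the process $X=\beta z_\sigma$ solves (\ref{diff}) and
\be\label{zB}
dz_v=dB^v+\beta x(s)M_s\,dA_v ,
\ee
where the $B^v$ are Gaussian martingales with covariance $C_{vw}(s)$. At the end of the branch the spin has conditional mean $M_{q_*}$, and
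\be\label{ztop}
z_v(1)=z_v(q_*)+\beta\big(A_v(1)-A_v(q_*)\big)\sigma+g_v ,
\ee
with $(g_v)$ an independent Gaussian family of covariance $C_{vw}(1)-C_{vw}(q_*)$.

\begin{proposition}\label{law}
For every polynomial $\Theta$ as above, $[\Theta]\simeq\E_Q\Theta$, where on the right $h(w)^a$ is replaced by $z_w(a,1)$.
\end{proposition}
\begin{proof}
If a new replica $c$ is attached at $(a,s)$, then $\E(\Theta\sigma^c)=\E_Q(\Theta M^a_s)$. Gaussian integration by parts against (\ref{weight}) therefore shows that the moments of $\mathbf P_Q$ satisfy (\ref{rec}), with $\mathsf S$ exactly as in (\ref{S}). This recursion lowers the degree in the fields, and in degree zero the claim is Lemma \ref{spins}.
\end{proof}

From now on $\mathbf P$ is the law for one replica, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\mathbf P)$. We identify $v\in\cP$ with the corresponding polynomial in $\sigma$ and the $z_w(1)$, and call $\cH$ the closure of $\cP$. These variables have Gaussian tails, so their law is determined by its moments and $\cH$ consists of all their odd square integrable functions. Since the operator norm of $J$ tends to $2$, $J$ extends to a symmetric operator on $\cH$ of norm at most $2$.

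We say that a random vector $v(J,\sigma)$ is \emph{represented} by $v\in\cH$ if $[(v-p)^2]\to\|v-p\|^2$ in probability for all $p\in\cP$. Multiplication by $J$ and odd Lipschitz functions preserve this property. Indeed, by the Lipschitz bounds we may take the arguments in $\cP$, and then Proposition \ref{law} gives convergence of the empirical law with all its moments. So every local observable is represented. The iterates (\ref{it1}) and (\ref{it2}) are represented by the same iterations run in $\cH$, because their scalar coefficients converge, step by step. By approximation, (\ref{C}) holds in probability for represented vectors, and their empirical laws converge in the Wasserstein distance $W_2$.

\section{Properties of the internal energy}

Let $\cF_s$, $s\le q_*$, be generated by the fields up to time $s$, and put $v_s=\E(v|\cF_s)$. Then $\sigma_s=M_s$. The law of two replicas gives $C_{vw}(s)=\E v_sw_s$. Our goal is to show that $M_q$, which is defined through the hidden variables $z_\sigma(q)$, belongs to $\cH$ and is found by the iteration. First we fill the gap between $q_*$ and $1$, using a Gaussian observation of the spin as in stochastic localization \cite{EMS2}.

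\begin{proposition}\label{filt}
On an enlarged space, the filtration and the processes $B^v$ extend to $s\in[0,1]$ and $v\in\cH$, with the following properties. Each $v_s$ is a continuous martingale from $0$ to $v$. The $B^v$ are continuous, jointly Gaussian martingales whose increments are independent of the past, and
\be\label{iso}
\E B^v_sB^w_s=\E v_sw_s=:C_{vw}(s).
\ee
The energy is given by
\be\label{energy}
\E(v_s\,Jw)=\E\big(v_sB^w_s+w_sB^v_s\big).
\ee
The map $v\mapsto z_v(1)$ extends continuously to $\cH$, and for $u\in\cH$ and $w=\tanh(\beta z_u(1))$,
\be\label{onsager}
z_w(1)=Jw-\beta(1-\|w\|^2)\,u .
\ee
\end{proposition}
\begin{proof}
Any continuous nondecreasing interpolation of the forms $C$ on $[q_*,1]$ defines fields $z_v(s)$ on $[0,1]$, through the same weight (\ref{weight}), and does not change the law of the earlier variables. We take $C_{\sigma\sigma}(s)=s$. By Lemma \ref{top},
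$$\theta(s)=\beta^2\big(\Gamma^{-1}(s)-s\big)$$
increases continuously from $0$ to $\infty$ on $[q_*,1)$. For $s\ge q_*$ we include in $\cF_s$ the past of $y_s=\theta(s)\sigma+W'_{\theta(s)}$, with $W'$ an independent Brownian motion. Bayes' rule gives $\sigma_s=\tanh(\beta z_\sigma(s)+y_s)$, whatever the interpolation of the other entries of $C$. By (\ref{channel}), $\E\sigma_s^2=\Gamma(s+\theta(s)/\beta^2)=s$.

We choose the other entries by induction on the degree. Suppose $C$ has been chosen in degree less than $d$. An element $v$ of degree at most $d$ is a polynomial in $\sigma$ and in fields $z_{w_l}(1)$ with $w_l$ of degree less than $d$. By the Markov property, $v_s$ is a continuous function of $s$, $\sigma_s$, $z_\sigma(s)$ and the $z_{w_l}(s)$, and it does not change when further fields are added to the filtration. We set $C_{vw}(s)=\E v_sw_s$. This is continuous and nondecreasing, has the right values at $q_*$ and $1$, and agrees with the previous step.

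Define
\be\label{Bdef}
B^v_s=z_v(s)-\beta\int_0^sx(t)\,\sigma_t\,dA_v(t).
\ee
On $[0,q_*]$ this is (\ref{zB}). On $[q_*,1]$, given $\sigma$, the drift of $z_v$ is $\beta\sigma\,dA_v$, so $B^v$ is still a continuous martingale. Its brackets are the deterministic functions $C_{vw}$, and L\'evy's theorem gives the stated Gaussian property. The total variation of $A_v$ is at most $\|v\|$. With Doob's inequality, this extends $v_s$, $B^v$ and $z_v$ to $v\in\cH$.

Let $v,w_l\in\cP$ and $w=f(\sigma,z_{w_1}(1),z_{w_2}(1),\dots)$, with $f$ odd, smooth, and of polynomial growth together with its derivatives. Integrate by parts against (\ref{weight}), and use $\psi(1)-\int\psi\,d\zeta=\int_0^1x\,d\psi$. We obtain
\be\label{ibp}
\E\big(w\,z_v(s)\big)=\sum_l\E(\partial_lf)\,C_{vw_l}(s)+\beta\int_0^1x(t)\,d\big(A_w(t)A_v(t\wedge s)\big).
\ee
For $w\in\cP$, the sum equals $\E(v_s\dv w)$ by (\ref{chain}). Since $Jw=z_w(1)+\dv w$,
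\be\label{Jw}
\E(v_sJw)=\E\big(v_sz_w(1)\big)+\E\big(wz_v(s)\big)-\beta\int_0^1x(t)\,d\big(A_w(t)A_v(t\wedge s)\big),
\ee
and this extends by continuity to $v,w\in\cH$. Insert (\ref{Bdef}). The drifts contribute $\beta\int_0^1xA_v(t\wedge s)\,dA_w$ and $\beta\int_0^sxA_w\,dA_v$, which cancel the last term. This proves (\ref{energy}).

Finally take $s=1$ and $w=\tanh(\beta z_u(1))$ with $u\in\cP$. Comparing (\ref{ibp}) and (\ref{Jw}) gives $(v,Jw-z_w(1))=\beta(1-\|w\|^2)(v,u)$ for all $v\in\cP$. By density in $v$ and then in $u$, we get (\ref{onsager}).
\end{proof}

For $v\in\cH$ with $|v|<1$ almost surely, put $r=\|v\|^2$ and
\be\label{F}
F(v)=\frac\beta2(v,Jv)-\E\Lambda(r,v)+\Lambda(0,0)+\frac{\beta^2}2\int_0^rt\,x(t)\,dt .
\ee
We write $\qv{\cdot}$ for quadratic variation.

\begin{proposition}\label{sumrule}
Let $\rho=C_{vv}$ and $R_s=v_s-\beta\int_0^s\varphi(\rho(t),v_t)\,dB^v_t$. Then
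$$F(v)=-\frac12\,\E\int_0^1\frac{d\qv{R}_s}{\varphi(\rho(s),v_s)}\le-\frac12\|R_1\|^2 .$$
\end{proposition}
\begin{proof}
Apply It\^o's formula to $\Lambda(\rho(s),v_s)$, stopped when $|v_s|$ reaches $1-1/j$, and let $j\to\infty$. The limit is justified because $\sup_s|v_s|<1$ almost surely, $\Lambda$ and $\Lambda_t$ are bounded, and the second order term is nonnegative. Using (\ref{Lt}) and $\E v_s^2=\rho(s)$, we find
$$\E\Lambda(r,v)-\Lambda(0,0)=\frac12\E\int_0^1\Big(\beta^2\varphi\,d\rho+\frac{d\qv{v}}\varphi\Big)+\frac{\beta^2}2\int_0^rt\,x(t)\,dt .$$
By (\ref{energy}), $\frac\beta2(v,Jv)=\beta\,\E\qv{v,B^v}_1$. The identity now follows from $d\qv{R}=d\qv{v}-2\beta\varphi\,d\qv{v,B^v}+\beta^2\varphi^2d\rho$, and the inequality from $\varphi\le1$.
\end{proof}

\section{Constraints}

Thus $F\le0$ on $\cH$. Call $v$ \emph{$\lambda$-optimal} if $F(v)\ge-\lambda$. We show that the martingales of two such points coincide up to a branching time and are orthogonal afterwards. It will matter that the error is a power of $\lambda$.

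\begin{proposition}\label{two}
There is $C_0=C_0(\beta)$ such that, with $\delta=C_0\lambda^{1/20}$, all $\lambda$-optimal $v,w$ with $(v,w)\ge0$ satisfy
\be\label{branch}
\big|C_{vw}(s)-\min\big(C_{vv}(s),(v,w)\big)\big|\le\delta,\qquad0\le s\le1 .
\ee
\end{proposition}
\begin{proof}
We may assume $\lambda\le1$. Write $\rho=C_{vv}$, $\rho'=C_{ww}$, $\kappa=C_{vw}$ and $\gamma=\lambda^{1/10}$. Let $Y$ solve
$$dY=\beta\,dB^v+\beta^2x(\rho)\Phi_y(\rho,Y)\,d\rho,\qquad Y_0=0 .$$
This is the diffusion (\ref{diff}) run with the clock $\rho$. Put $\hat v_s=\Phi_y(\rho(s),Y_s)$ and $U_s=\beta\Phi_{yy}(\rho(s),Y_s)$. Define $Y',\hat w,U'$ from $w$ in the same way.

\emph{Step 1: $\kappa$ can move only while $U$ is close to $U'$.} We have $d\hat v=U\,dB^v=\beta\varphi(\rho,\hat v)\,dB^v$. Since $\varphi$ is Lipschitz, Proposition \ref{sumrule} and Gronwall's lemma give $\|v-\hat v_1\|^2\le C\lambda$, and likewise for $w$. By the Kunita-Watanabe inequality, $\kappa(s)-\E\hat v_s\hat w_s$ has total variation at most $C\sqrt\lambda$. By (\ref{iso}), its differential is $(1-\E U_sU'_s)\,d\kappa$. Now $\E U_s^2=\Gamma'(\rho(s))\le1$, by Lemma \ref{top} when $\rho(s)>q_*$, and the same holds for $U'$. Hence $1-\E U_sU_s'\ge\frac12\|U_s-U'_s\|^2$, and
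\be\label{budget}
\int_0^1\|U_s-U'_s\|^2\,|d\kappa|\le C\gamma^5 .
\ee
By (\ref{clock}),
\be\label{clock2}
\|U_s-U_s'\|\ge c\,(\rho(s)-\rho'(s))^2 .
\ee
So the set $O=\{s:|\rho(s)-\rho'(s)|\ge\gamma\}$ satisfies $\int_O|d\kappa|\le C\gamma$.

\emph{Step 2: $U$ is close to $U'$ only while $v_s$ is close to $\pm w_s$.} Let $D_\pm(s)=\|v_s\pm w_s\|$ and $D=\min(D_+,D_-)$. The functions $D_\pm^2=\rho+\rho'\pm2\kappa$ are continuous and nondecreasing. We claim that, for a suitable constant $C_1$,
\be\label{inj}
D(s)^2\ge C_1\gamma\quad\Longrightarrow\quad\|U_s-U'_s\|\ge c\,D(s)^4 .
\ee
Fix $s$ and a sign. The Gaussian variable $g=B^v_s\pm B^w_s$ has variance $D_\pm(s)^2$. Regress the paths of $B^v,B^w$ on $g$ and condition on the residuals. Differentiating the equations for $Y$ and $Y'$ gives
\be\label{slope}
\frac{\partial(Y_s\pm Y'_s)}{\partial g}=\frac\beta{D_\pm(s)^2}\int_0^s\Big(Z\,d(\rho\pm\kappa)+Z'\,d(\rho'\pm\kappa)\Big),
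\ee
where $Z_t=\exp(\beta\int_t^sx(\rho)U\,d\rho)$ and $Z'$ is defined in the same way. Both are monotone, with values in $[1,e^{\beta^2}]$.

The part of the integral over $O$ is at least $\int_{O\cap[0,s]}dD_\pm^2-C\gamma$. Outside $O$ we write the integrand as
$$\tfrac12(Z+Z')\,dD_\pm^2+\tfrac12(Z-Z')\,d(\rho-\rho').$$
The restriction of $d(\rho-\rho')$ to the complement of $O$ is $d\psi$, where $\psi$ is $\rho-\rho'$ truncated to $[-\gamma,\gamma]$. Integration by parts bounds $|\int(Z-Z')\,d\psi|$ by $C\gamma$. So the integral in (\ref{slope}) is at least $D_\pm(s)^2-C\gamma$, and the slope is at least $1/2$ if $C_1$ is large.

It follows that $\mathbf P(|Y_s\pm Y_s'|\le D(s)/10)\le1/5$ for each sign. With probability at least $1/2$ we therefore have $|Y_s^2-Y_s'^2|\ge D(s)^2/100$ and $|Y_s|,|Y_s'|\le C$. By Lemma \ref{scalar}, $-\Phi_{yyy}\ge cy$ on $[0,C]$. Since $\Phi_{yy}$ is even in $y$ and Lipschitz in $t$,
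$$\|U_s-U_s'\|\ge c\,D(s)^2-C|\rho(s)-\rho'(s)| .$$
If the last term is at most half of the first, (\ref{inj}) follows. Otherwise it follows from (\ref{clock2}).

\emph{Step 3: the branching time.} Let $s_0$ be the first time at which $D^2=C_1\gamma$, or $1$ if there is none. By (\ref{budget}) and (\ref{inj}), $\int_{s_0}^1|d\kappa|\le C\gamma$. For one sign $\epsilon$ and all $s\le s_0$ we have $\|v_s-\epsilon w_s\|^2\le C_1\gamma$. Hence
$$\epsilon\,\kappa(s)=\min\big(\rho(s),\rho(s_0)\big)+O(\sqrt\gamma),\qquad0\le s\le1 .$$
At $s=1$ this gives $\rho(s_0)=\epsilon(v,w)+O(\sqrt\gamma)$, which proves (\ref{branch}) if $\epsilon=1$. If $\epsilon=-1$, then $(v,w)\ge0$ forces $\rho(s_0)$, $(v,w)$ and $\kappa$ to be $O(\sqrt\gamma)$, and (\ref{branch}) holds again.
\end{proof}

The next statement uses the halving argument for chains in hyperbolic spaces \cite{gromov}.

\begin{corollary}\label{chainlemma}
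Let $w^0,\dots,w^k$ be $\lambda$-optimal, with $1\le k\le2^p$. If $(w^j,w^{j+1})\ge t>10p\delta$ for all $j<k$, then $(w^0,w^k)\ge t-10p\delta$.
\end{corollary}
\begin{proof}
By induction on $p$, it is enough to treat three points with $(u,v),(v,w)\ge t>10\delta$. By (\ref{branch}) at $s=1$, $\|v\|^2\ge t-\delta$. Let $s$ be the first time at which the largest of $C_{uu},C_{vv},C_{ww}$ equals $t-\delta$. At this time, by (\ref{branch}), $C_{uv}$ is within $\delta$ of both $C_{uu}$ and $C_{vv}$, and $C_{vw}$ is within $\delta$ of both $C_{vv}$ and $C_{ww}$. So the three variances are at least $t-5\delta$, while $\|u_s-v_s\|^2$ and $\|v_s-w_s\|^2$ are at most $2\delta$. Hence $\|u_s-w_s\|^2\le8\delta$ and $C_{uw}(s)\ge t-9\delta>\delta$. Now (\ref{branch}) for the pair $u,-w$ excludes $(u,w)<0$, and (\ref{branch}) for $u,w$ gives $(u,w)\ge t-10\delta$.
\end{proof}

\section{Reconstruction of the ancestors}

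Let $\mathcal A(q,L,\tau)$ be the event that $|q_{ab}-q|<\tau$ for all $a<b\le L$. For $q\in[0,q_*]$ and fixed $L$ and $\tau>0$, its probability stays bounded away from zero, by the description of the support in Section 3. On this event, for large $L$ and small $\tau$, the barycenter of $\sigma^1,\dots,\sigma^L$ is the ancestor of $\sigma^1$ at level $q$.

\begin{theorem}\label{main}
Consider the Gaussian SK model in zero field with $\beta>1$. There are $\eta,\eps_0>0$, depending only on $\beta$, such that the following holds. Fix $\eps\in(0,\eps_0)$ and run (\ref{it1}) and (\ref{it2}) with $\lambda=\eps^{50}$. With probability tending to one as $N\to\infty$, for all $q,q'\in[0,q_*]$ and $a,b\in\{1,2\}$,
\begin{align}
\big|[\hat m_q^a\,\sigma^b]-\sgn(q_{ab})\min(q,|q_{ab}|)\big|&\le\eps,\label{m1}\\
\big|[\hat m_q^a\,\hat m_{q'}^b]-\sgn(q_{ab})\min(q,q',|q_{ab}|)\big|&\le\eps.\label{m2}
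\end{align}
For fixed $q\in[0,q_*]$, $L$ and $\tau>0$, with conditional probability tending to one given $\mathcal A(q,L,\tau)$,
\be\label{m3}
\Big[\Big(\hat m_q(J,\sigma^1)-\frac1L\sum_{a\le L}\sigma^a\Big)^2\Big]\le3\eps+3\tau+\frac1L .
\ee
\end{theorem}
\begin{proof}
In the first three steps we run the iterations in $\cH$, with $\lambda$ small.

\emph{Step 1: the first iteration finds the pure state.} Let $t_0=1$ and $t_{k+1}=\Gamma(t_k)$. By (\ref{onsager}) and $z_\sigma(1)=J\sigma$, (\ref{it1}) reads $u^{k+1}=\tanh(\beta z_{u^k}(1))$. We claim that
$$\E(u^k|\cF_{q_*})=M_{q_*},\qquad(u^k,\sigma)=\|u^k\|^2=t_k .$$
This is clear for $k=0$. If it holds for $k$, then $z_{u^k}=z_\sigma$ on $[0,q_*]$. By (\ref{ztop}), $\beta z_{u^k}(1)$ is then the channel (\ref{channel}) with $t=t_k$. So $u^{k+1}=\E(\sigma|\cF_{q_*},z_{u^k}(1))$, which gives the claim for $k+1$.

By Lemma \ref{top}, $0\le t_{k+1}-q_*\le(t_k-q_*)-c(t_k-q_*)^2$. Hence $\|u^k-M_{q_*}\|^2=t_k-q_*\le C/k$, and $M_{q_*}\in\cH$. Its martingale has $R=0$, so $F(M_{q_*})=0$. Put
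$$V(v)=F(v)-\frac\lambda2\|v\|^2 .$$
The function $\Lambda$ is convex in $m$ and Lipschitz in $t$, and $\Lambda_m(t_K,u^K)=\beta z_{u^{K-1}}(1)$ has norm at most $C$. So $F(v^0)\ge-C\|v^0-M_{q_*}\|\ge-C\lambda^2$, and $V(v^0)\ge-\lambda$.

\emph{Step 2: the second iteration increases $V$.} Write $v=v^k$, $w=v^{k+1}$, $r=r_k$, $r'=r_{k+1}$ and $d_k=\|w-v\|$. Then $r'-r=2(v,w-v)+d_k^2$ and $|r'-r|\le2d_k$. By (\ref{Lt}) and the Lipschitz property of $\varphi$,
\begin{align*}
\E\Lambda(r',w)-\E\Lambda(r,w)-\frac{\beta^2}2\int_r^{r'}tx\,dt&=\frac{\beta^2}2\int_r^{r'}\big(\E\varphi(t,w)+x(t)(r'-t)\big)dt\\
&=\beta^2\,\E\varphi(r,v)\,(v,w-v)+O(d_k^2).
\end{align*}
By (\ref{it2}), $\Lambda_m(r,w)\in\cH$, and by convexity $\E\Lambda(r,w)-\E\Lambda(r,v)\le(\Lambda_m(r,w),w-v)$. Therefore
$$V(w)-V(v)\ge\big(\beta Jv-\mu_kv-\Lambda_m(r,w),\,w-v\big)-Cd_k^2=\Big(\frac1\eta-C\Big)d_k^2 .$$
We fix $\eta$ so that $1/\eta-C\ge1$. Since $V\le F\le0$, every $v^k$ is $\lambda$-optimal and
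\be\label{sumd}
\sum_kd_k^2\le\lambda .
\ee

\emph{Step 3: it cannot stop away from the origin.} With the same notation, put
$$e=\beta Jw-\Lambda_m(r,w)-\big(\lambda+\beta^2\E\varphi(r,w)\big)w .$$
By (\ref{it2}), $\|e\|\le Cd_k$. Suppose that $r'\ge\lambda$, and let $0<\ell\le\lambda$. Since $C_{ww}$ is continuous and starts from $0$, there is $s$ such that $\Delta=w-w_s$ has norm $\ell$. The increment $g=B^w_1-B^w_s$ is Gaussian with variance $\ell^2$ and independent of $\cF_s$. By (\ref{energy}), $\E(\Delta\,Jw)=2\E(\Delta g)$. Conditioning on $\cF_s$ and using the mean value theorem,
$$\E\big(\Delta\,\Lambda_m(r,w)\big)=\E\big(\Delta\,(\Lambda_m(r,w)-\Lambda_m(r,w_s))\big)=\E(\Delta^2/\tilde\varphi),$$
where $\tilde\varphi>0$ and $|\tilde\varphi-\varphi(r,w_s)|\le C|\Delta|$. Now $2\beta\Delta g-\Delta^2/\tilde\varphi\le\beta^2\tilde\varphi g^2$, and
$$\E(\tilde\varphi g^2)\le\ell^2\,\E\varphi(r,w_s)+C\ell^3\le\ell^2\,\E\varphi(r,w)+C\ell^3 .$$
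Since $\E(\Delta w)=\ell^2$, we obtain
$$\E(\Delta e)\le-\lambda\ell^2+C\ell^3 .$$
Taking $\ell$ to be a small constant times $\lambda$ gives $\|e\|\ge c\lambda^2$, hence $d_k\ge c\lambda^2$. By (\ref{sumd}) this happens at most $C\lambda^{-3}<K$ times. So $r_k<\lambda$ for some $k\le K$.

\emph{Step 4: it passes through every ancestor.} There are finitely many iterates. With probability tending to one, their squared norms at finite $N$ are all within $\lambda$ of the limits $r_k$. On this event, for every $q\in[0,q_*]$, the stopping rule selects an index $k$ with $r_k\le q+3\lambda$ and $r_j\ge q$ for $j<k$.

Consider the chain $M_{q_*},v^0,\dots,v^k$ of $\lambda$-optimal points. Its first scalar product is $q_*$, and by (\ref{sumd}) the others are at least $q-\sqrt\lambda$. Put $p=\lceil\log_2(K+1)\rceil$ and $\delta'=\sqrt\lambda+10p\delta$. If $q>\delta'$, Corollary \ref{chainlemma} gives $(M_{q_*},v^k)\ge q-\delta'$. Then (\ref{branch}), for the pair $M_{q_*},v^k$ at $s=q$, gives $(M_q,v^k)\ge q-\delta'-\delta$. If $q\le\delta'$, both $\|M_q\|^2$ and $\|v^k\|^2$ are at most $\delta'+3\lambda$. In either case, for $\eps_0$ small,
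\be\label{close}
\|v^k-M_q\|^2\le C\lambda^{1/20}\ln(1/\lambda)\le\eps^2/16 .
\ee

For $s\le q_*$ or $s=1$ we have $\E(M_q|\cF_s)=M_{q\wedge s}$. By (\ref{close}), $C_{v^k\sigma}(s)$ is therefore within $\eps/4$ of $\min(q,s)$. If $k'$ is the index selected for $q'$, then $C_{v^kv^{k'}}(s)$ is within $\eps/2$ of $\min(q,q',s)$. Applying (\ref{C}) to the finitely many pairs of vectors proves (\ref{m1}) and (\ref{m2}).

Finally, on $\mathcal A(q,L,\tau)$ these bounds give $[(\hat m_q^1)^2]\le q+\eps$ and $[\hat m^1_q\sigma^a]\ge q-\tau-\eps$ for all $a\le L$. The barycenter has squared norm at most $q+\tau+1/L$. Expanding the square proves (\ref{m3}).
\end{proof}

The Parisi diffusion itself can thus be measured at each site. Put $\chi(q)=\int_q^1x(t)\,dt$ and
$$\hat X_q=\beta J\hat m_q-\beta^2\chi(q)\,\hat m_q .$$

\begin{corollary}
In the setting of Theorem \ref{main}, fix $q_1,\dots,q_n\in[0,q_*]$. With probability tending to one, the empirical law over the sites of $(\hat m_{q_j},\hat X_{q_j})_{j\le n}$ is within $C\sqrt n\,\eps$ in $W_2$ of the law of $(M_{q_j},X_{q_j})_{j\le n}$. Moreover the generalized TAP equations hold, in the form $[(\hat m_{q_j}-\Phi_y(q_j,\hat X_{q_j}))^2]\le C\eps^2$.
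\end{corollary}
\begin{proof}
By (\ref{close}), $M_q\in\cH$. Hence $X_q=\Lambda_m(q,M_q)\in\cH$ as well. By (\ref{ito}), $\E\Phi_{yy}(t,X_t)$ has derivative $-x(t)$ on $[0,q_*)$ and equals $1-q_*$ at $q_*$, so it equals $\chi(t)$. For $w\in\cH$, (\ref{energy}) gives
$$(w,\beta JM_q)=\beta\,\E(wB^\sigma_q)+\beta^2\int_0^q\chi\,dA_w=\big(w,\,X_q+\beta^2\chi(q)M_q\big),$$
where we integrated by parts and used (\ref{diff}). So $X_q=\beta JM_q-\beta^2\chi(q)M_q$, and both claims follow from (\ref{close}).
\end{proof}

Our last result extends the reconstruction from the spins to all local observables.

\begin{theorem}\label{all}
Consider the Gaussian SK model in zero field with $\beta>1$. For every local observable $v$, every $q\in[0,q_*]$ and every $\eps>0$, there is a local observable $\bar v$ with the following property. If $L$ is large enough and $\tau>0$ is small enough, then with conditional probability tending to one given $\mathcal A(q,L,\tau)$,
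$$\Big[\Big(\bar v(J,\sigma^1)-\frac1L\sum_{a\le L}v(J,\sigma^a)\Big)^2\Big]\le\eps .$$
\end{theorem}
\begin{proof}
We first show that $v_q\in\cH$ for every $v\in\cH$. By density we may take $v\in\cP$ and use induction on the degree. In degree zero the claim is $M_q\in\cH$, which follows from (\ref{close}). If $w_q\in\cH$, then (\ref{iso}) and (\ref{Bdef}) give $z_w(q)=z_{w_q}(1)\in\cH$. By the Markov property, $v_q$ is an odd square integrable function of $z_\sigma(q)$ and of finitely many $z_w(q)$ with $w$ of lower degree. So $v_q\in\cH$.

The closure of the local observables in $\cH$ is stable under $J$ and under odd Lipschitz functions. By truncating products we see that it contains $\cP$, so it is all of $\cH$. Choose a local observable $\bar v$ with $\|\bar v-v_q\|^2\le\eps/2$. By (\ref{C}) and the continuity of $C$, as $N\to\infty$ the squared distance in the statement equals
$$\|\bar v\|^2-2C_{\bar vv}(q)+C_{vv}(q)=\|\bar v-v_q\|^2 ,$$
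up to an error that vanishes as $L\to\infty$ and $\tau\to0$.
\end{proof}

In particular, for two replicas with overlap $q$, the mixed overlap $[v^1w^2]$ of local observables tends to $(v_q,w_q)$, which is a limit of self-overlaps of local observables in a single replica. This is the general form of the relation between $p_{12}$ and $p_{11}$ from which we started.

\section{Summary}

In the zero field Gaussian SK model, at every $\beta>1$, the couplings and one typical equilibrium configuration suffice to compute its pure state, all its ancestors and their cavity fields. For any fixed accuracy this takes a bounded number of matrix-vector products.

Full replica symmetry breaking enters twice. It gives marginal stability, $\Gamma'=1$, which makes the functional flat along the ancestral line. It also makes the martingale of every local observable continuous, which excludes traps.

The exponent $50$ has not been optimized, and we have no bound on how large $N$ must be for a given $\eps$. We have not treated the analogical network at finite load, for which the argument would need counterparts of (K1) and (K2). We also leave open which ancestors can be computed when the Parisi measure has gaps.

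\begin{thebibliography}{00}

\bibitem{AL} P. M. Aronow, P. Lopatto, {\em Overlap structure of mixed even $p$-spin models}, arXiv:2609.17442 (2026).

\bibitem{AC1} A. Auffinger, W.-K. Chen, {\em On properties of Parisi measures}, Probab. Theory Relat. Fields {\bf 161} (2015).

\bibitem{AC2} A. Auffinger, W.-K. Chen, {\em The Parisi formula has a unique minimizer}, Comm. Math. Phys. {\bf 335} (2015).

\bibitem{AJ} A. Auffinger, A. Jagannath, {\em On spin distributions for generic $p$-spin models}, J. Stat. Phys. {\bf 174} (2019).

\bibitem{BG} A. Barra, F. Guerra, {\em Constraints for order parameters in analogical neural networks}, arXiv:0911.3113 (2009).

\bibitem{BLM} M. Bayati, M. Lelarge, A. Montanari, {\em Universality in polytope phase transitions and message passing algorithms}, Ann. Appl. Probab. {\bf 25} (2015).

\bibitem{bolt} E. Bolthausen, {\em An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model}, Comm. Math. Phys. {\bf 325} (2014).

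\bibitem{BS} E. Bolthausen, A.-S. Sznitman, {\em On Ruelle's probability cascades and an abstract cavity method}, Comm. Math. Phys. {\bf 197} (1998).

\bibitem{CPS} W.-K. Chen, D. Panchenko, E. Subag, {\em Generalized TAP free energy}, Comm. Pure Appl. Math. {\bf 76} (2023).

\bibitem{DS} A. Dembo, E. Subag, {\em Dynamics for spherical spin glasses: disorder dependent initial conditions}, J. Stat. Phys. {\bf 181} (2020).

\bibitem{EMS} A. El Alaoui, A. Montanari, M. Sellke, {\em Optimization of mean-field spin glasses}, Ann. Probab. {\bf 49} (2021).

\bibitem{EMS2} A. El Alaoui, A. Montanari, M. Sellke, {\em Sampling from the Sherrington-Kirkpatrick Gibbs measure via algorithmic stochastic localization}, arXiv:2203.05093 (2022).

\bibitem{GG} S. Ghirlanda, F. Guerra, {\em General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity}, J. Phys. A {\bf 31} (1998).

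\bibitem{gromov} M. Gromov, {\em Hyperbolic groups}, in Essays in Group Theory, Springer (1987).

\bibitem{HS} B. Huang, M. Sellke, {\em Strong low degree hardness for stable local optima in spin glasses}, arXiv:2501.06427 (2025).

\bibitem{JSS} D. Jekel, J. S. Sandhu, J. Shi, {\em Potential Hessian ascent: the Sherrington-Kirkpatrick model}, arXiv:2408.02360 (2024).

\bibitem{lopatto} P. Lopatto, {\em Full replica symmetry breaking in the Sherrington-Kirkpatrick model}, arXiv:2607.11756 (2026).

\bibitem{MV} M. M\'ezard, M. A. Virasoro, {\em The microstructure of ultrametricity}, J. Physique {\bf 46} (1985).

\bibitem{montanari} A. Montanari, {\em Optimization of the Sherrington-Kirkpatrick Hamiltonian}, Proceedings of FOCS (2019).

\bibitem{openai} OpenAI, {\em A typical-start upper bound for low-temperature SK Glauber dynamics}, preprint, github.com/openai/math (2026).

\bibitem{pan10} D. Panchenko, {\em The Ghirlanda-Guerra identities for mixed $p$-spin model}, C. R. Math. Acad. Sci. Paris {\bf 348} (2010).

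\bibitem{panbook} D. Panchenko, {\em The Sherrington-Kirkpatrick Model}, Springer (2013).

\bibitem{subag} E. Subag, {\em Free energy landscapes in spherical spin glasses}, Duke Math. J. {\bf 173} (2024).

\bibitem{subag2} E. Subag, {\em Following the ground states of full-RSB spherical spin glasses}, Comm. Pure Appl. Math. {\bf 74} (2021).

\end{thebibliography}
\end{document}
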